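# Local convergence and failure of the BFGS method with Wolfe line searches on quadratic multiobjective problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiobjective BFGS method of Prudente and Souza is well defined without convexity, but its known convergence theory requires every objective to be locally strongly convex. We ask whether the usual second-order sufficient condition for Pareto optimality is enough, and we answer this for two quadratic objectives with nonsingular Hessians. Consider a point that satisfies this condition with nonzero gradients and nondegenerate reduced Hessians. The method is locally convergent there if and only if each reduced Hessian is definite, of either sign. If one is indefinite, then for suitable uniformly bounded and uniformly positive definite initial matrices, there are runs arbitrarily close to the point that always accept the unit step and converge Q-superlinearly to a point that is not Pareto critical. For an explicit problem in three variables, this happens with identity initial matrices.

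**Keywords:** multiobjective optimization, Pareto optimality, BFGS method, Wolfe line search, nonconvex quadratic functions, local convergence

**AMS subject classifications:** 49M15, 65K05, 90C29, 90C53

## 1 Introduction

Descent methods for multiobjective optimization decrease all objectives at once, without weights chosen in advance. Their development began with the steepest descent method [8] and continued with Newton [7], quasi-Newton [13, 15, 17] and conjugate gradient methods [9]. The least one expects from such a method is that a run started near a nondegenerate solution approaches a Pareto critical point.

For a single objective, the BFGS method with Wolfe line searches meets this expectation. The objective is strongly convex near a nondegenerate minimizer, and the results of Powell [14] and of Byrd and Nocedal [1] apply. Global convergence can fail on nonconvex functions, as shown by Dai [2, 3], Mascarenhas [11, 12] and Diao [5]. In those examples, the objective is a nonquadratic function built around prescribed iterates, which approach a cycle or go to infinity. Counterexamples for multiobjective conjugate gradient methods were recently obtained in [10].

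The multiobjective BFGS method keeps one matrix per objective [13]. The vector Wolfe conditions of [9] do not force every objective to have positive curvature along the step. Prudente and Souza [15] therefore introduced an update with two cases: the classical formula when the observed curvature is positive, and a new formula otherwise. Their convergence theorems assume that every Hessian is positive definite, so the second case never occurs in the analysis. Convergence without convexity has been obtained for other algorithms, which skip some updates [17] or shift the gradient differences [16].

With several objectives, local convexity of each one is a real restriction. At a nondegenerate Pareto optimal point, only a weighted sum of the Hessians must be positive definite, and only on the subspace orthogonal to the gradients. The restrictions of the individual Hessians to this subspace, called *reduced Hessians*, may be negative definite or indefinite. *At which nondegenerate Pareto optimal points is the method of [15] locally convergent?* We have not found this question in the literature.

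We answer it for two quadratic objectives whose Hessians and reduced Hessians are nonsingular (Assumption 5.1).

- If each reduced Hessian is positive or negative definite, the method converges locally and R-linearly, for arbitrary initial matrices (Theorem 5.2).
- If one reduced Hessian is indefinite, local convergence fails. For suitable initial matrices in a fixed compact set of positive definite matrices, every neighborhood of the solution contains a run that takes only unit steps and converges Q-superlinearly to a noncritical point (Theorem 6.6).

Thus concavity is handled correctly by the new formula. The failure is caused by the classical formula, which the method applies even when the curvature is positive but extremely small. It occurs on every problem of the second kind, for all Wolfe constants. As in [2, 3, 11], we describe the iterates first and verify them afterwards. Since the objectives are given, we cannot interpolate, and the run is obtained from a fixed point theorem.

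The paper is organized as follows. Section 2 collects preliminary material, and Section 3 recalls the algorithm and studies its update on quadratic problems. Sections 4 and 5 contain the global and local convergence results. Section 6 constructs the failing runs. Section 7 gives an example with identity initial matrices and a safeguard, and Section 8 concludes.

## 2 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean norm and $I$ is the identity matrix. All Hessians and their approximations are symmetric, and $A\preceq B$ means that $B-A$ is positive semidefinite. The letter $C$ denotes positive constants that do not depend on the iteration index.

We consider the problem

$$\min_{x\in\mathbb R^n}F(x),\qquad F=(F_1,\dots,F_m),\qquad \nabla^2F_j\equiv A_j, \tag{1}$$

in which every $F_j$ is quadratic. A point $x$ is *Pareto optimal* if no $x'$ satisfies $F(x')\le F(x)$ and $F(x')\ne F(x)$. It is *Pareto critical* if $0$ is a convex combination of the gradients $\nabla F_j(x)$. We write

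$$\mathcal D(x,d):=\max_j\nabla F_j(x)^Td,\qquad \mathcal L(x^0):=\{x\mid F(x)\le F(x^0)\}.$$

The steepest descent direction $d_{SD}(x)$ is minus the element of least norm in the convex hull of the gradients. It is continuous in $x$ and vanishes exactly at the critical points.

Given $B_1,\dots,B_m\succ0$, let $d(x)$ be the solution, and $\theta(x)$ the optimal value, of

$$\min_{d\in\mathbb R^n}\ \max_j\ \nabla F_j(x)^Td+\tfrac12d^TB_jd. \tag{2}$$

We recall the following facts from [15, Section 2]. A vector $d$ solves (2) if and only if there are weights $\lambda_j\ge0$ with sum one, supported on the indices that attain the maximum, such that

$$\sum_j\lambda_j\big(\nabla F_j(x)+B_jd\big)=0. \tag{3}$$

The point $x$ is critical if and only if $d(x)=0$. Otherwise, $d=d(x)$ satisfies

$$\mathcal D(x,d)<\theta(x)=-\tfrac12\sum_j\lambda_jd^TB_jd<0. \tag{4}$$

By (3) and convexity, $\|d_{SD}(x)\|^2\le\sum_j\lambda_j\|B_jd\|^2$. Together with (4), this gives

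$$\|d_{SD}(x)\|^2\le2|\theta(x)|\max_j\frac{\|B_jd\|^2}{d^TB_jd}\le2|\theta(x)|\max_j\|B_j\|. \tag{5}$$

We also use two classical results.

**Lemma 2.1.** [4] *If $A$ is positive definite on the hyperplane $b^\perp$, then $A+Mbb^T\succ0$ for all sufficiently large $M$.*

**Lemma 2.2.** [18] *A continuous map from a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point.*

## 3 Algorithm

The following is Algorithm 1 of [15]. Our $\tau_j^k$ is the reciprocal of the parameter $\rho_j^k$ used there.

---

**Algorithm 1. BFGS with Wolfe line searches**

Choose $0<c_1<1/2$, $c_1<c_2<1$, $x^0\in\mathbb R^n$ and $B_1^0,\dots,B_m^0\succ0$. For $k=0,1,\dots$:

**Step 1.** Solve (2) with $x=x^k$ and $B_j=B_j^k$ to obtain $d^k$ and $\theta(x^k)$. Stop if $\theta(x^k)=0$.

**Step 2.** Find $\alpha_k>0$ such that $s_k:=\alpha_kd^k$ and $x^{k+1}:=x^k+s_k$ satisfy

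$$F_j(x^{k+1})\le F_j(x^k)+c_1\mathcal D(x^k,s_k),\qquad j=1,\dots,m, \tag{6}$$

$$\mathcal D(x^{k+1},s_k)\ge c_2\mathcal D(x^k,s_k). \tag{7}$$

Take $\alpha_k=1$ whenever this value is admissible.

**Step 3.** For each $j$, put $y_j^k:=\nabla F_j(x^{k+1})-\nabla F_j(x^k)$, $\sigma_j^k:=s_k^Ty_j^k$ and

$$\tau_j^k:=\begin{cases}\sigma_j^k,&\text{if }\sigma_j^k>0,\\ \mathcal D(x^{k+1},s_k)-\nabla F_j(x^k)^Ts_k,&\text{otherwise.}\end{cases} \tag{8}$$

Dropping the indices, let $q:=s^TBs$, $e:=\tau-\sigma$ and $\Delta:=e^2+\tau q$. Define $B_j^{k+1}$ as

$$B_+:=B+\frac{-\tau Bss^TB+q\,yy^T+e\,(ys^TB+Bsy^T)}{\Delta}. \tag{9}$$

---

**Remark 3.1.** (i) In the first case of (8), formula (9) is the classical BFGS update. In the second case, (7) gives

$$\tau_j^k\ge(1-c_2)\,|\nabla F_j(x^k)^Ts_k|>0. \tag{10}$$

Hence $\tau>0$ and $\tau\ge\sigma$ in both cases.

(ii) Step 2 can be carried out as soon as one objective is bounded below along the ray. Indeed, there is then a first positive step size at which one of the inequalities (6) becomes an equality. The mean value theorem, applied to that objective, gives a smaller step size that also satisfies (7). In particular, the algorithm is well defined if $F$ is bounded below in $\mathcal L(x^0)$.

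We begin with a variational description of (9). For the classical update and $A\succ0$, items (ii) and (iii) below go back to Fletcher [6].

**Lemma 3.1.** *Let $B\succ0$, $s\ne0$, $y=As$, $\tau>0$ and $\tau\ge\sigma$. Then, for all $x\in\mathbb R^n$,*

$$x^TB_+x=\min_{t\in\mathbb R}\Big\{(x-ts)^TB(x-ts)+\frac{(y^Tx+et)^2}{\tau}\Big\}. \tag{11}$$

*Moreover, for every $\mu\ge1$:*

*(i) $0\prec B_+\preceq B+yy^T/\tau$;*

*(ii) if $A\preceq\mu B$, then $A\preceq\mu B_+$;*

*(iii) if $\tau=\sigma$ and $B\preceq\mu A$, then $B_+\preceq\mu A$.*

**Proof.** The minimum in (11) equals

$$x^TBx+\frac{(y^Tx)^2}{\tau}-\frac\tau\Delta\Big(s^TBx-\frac e\tau\,y^Tx\Big)^2,$$

and expanding the square gives (9). The expression in braces vanishes only if $x=ts$ and $\tau t=0$, so $B_+\succ0$. The choice $t=0$ gives the upper bound in (i).

For (ii), take any $t$ and put $x':=x-ts$. Then $y^Tx+et=y^Tx'+\tau t$, and

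$$x^TAx=x'^TAx'+2t\,y^Tx'+t^2\sigma\le\mu\,x'^TBx'+\frac{(y^Tx'+\tau t)^2}{\tau}.$$

Minimizing over $t$ proves (ii). For (iii), take $t=y^Tx/\sigma$ in (11) and use $x^TAx=x'^TAx'+(y^Tx)^2/\sigma$. $\square$

It follows that the step sizes stay away from zero on every quadratic problem.

**Proposition 3.2.** *For every run of Algorithm 1 on problem (1), there is $\bar\alpha>0$ such that*

$$F_j(x^k)-F_j(x^{k+1})\ge c_1\bar\alpha\,|\theta(x^k)|,\qquad\forall j,\ \forall k. \tag{12}$$

**Proof.** Choose $\mu\ge1$ with $A_j\preceq\mu B_j^0$ for all $j$. By Lemma 3.1(ii), $A_j\preceq\mu B_j^k$ for all $k$. Let $j$ attain the maximum in $\mathcal D(x^{k+1},d^k)$, and write $d=d^k$. By (7), and since the $j$-th model in (2) is negative at $d$,

$$\alpha_k\mu\,d^TB_j^kd\ge\alpha_k\,d^TA_jd\ge(1-c_2)|\nabla F_j(x^k)^Td|\ge\tfrac12(1-c_2)\,d^TB_j^kd.$$

Thus $\alpha_k\ge\bar\alpha:=(1-c_2)/(2\mu)$, and (12) follows from (4) and (6). $\square$

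## 4 Global Convergence

This section shows that concave quadratic objectives do no harm. We use the following consequence of (9), valid for every symmetric matrix $G$:

$$\Delta\operatorname{tr}\big(G(B_+-B)\big)=-\tau(Bs)^TG(Bs)+q\,y^TGy+2e\,y^TGBs. \tag{13}$$

**Theorem 4.1.** *Suppose that each $A_j$ is positive definite or negative definite, and that $F$ is bounded below in $\mathcal L(x^0)$. Then the matrices $B_j^k$ are bounded and $\sum_k\|d_{SD}(x^k)\|^2<\infty$.*

**Proof.** If $A_j\succ0$, the first case of (8) always occurs, and Lemma 3.1(iii) bounds $B_j^k$.

If $A_j\prec0$, take $G=-A_j^{-1}\succ0$. Then $Gy=-s$, and the last two terms of (13) add up to $q(|\sigma|-2e)$. This is negative because $e=\tau+|\sigma|$. Hence $\operatorname{tr}(GB_j^k)$ decreases, and $B_j^k$ is bounded.

By (12), $\sum_k|\theta(x^k)|<\infty$, and (5) completes the proof. $\square$

## 5 Local Convergence

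From now on, $m=2$ unless stated otherwise. We write

$$F_\lambda:=\lambda F_1+(1-\lambda)F_2,\qquad A_\lambda:=\lambda A_1+(1-\lambda)A_2,\qquad b(x):=\nabla F_1(x)-\nabla F_2(x).$$

This notation is used only with weights denoted by $\lambda$; numerical subscripts always refer to the objectives.

**Assumption 5.1.** (i) There are $\bar x\in\mathbb R^n$ and $\bar\lambda\in\,]0,1[$ such that $\nabla F_{\bar\lambda}(\bar x)=0$ and $\bar b:=b(\bar x)\ne0$. Moreover, $A_{\bar\lambda}$ is positive definite on $K:=\bar b^\perp$, and $n\ge2$.

(ii) The matrices $A_1$ and $A_2$ are nonsingular. The *reduced Hessians*, that is, the restrictions of the quadratic forms $A_1$ and $A_2$ to $K$, are nondegenerate.

Item (i) is the usual second-order sufficient condition, and item (ii) holds generically. The next lemma expresses (i) as a growth condition.

**Lemma 5.1.** *Suppose that Assumption 5.1 holds. There are an open ball $U$ centered at $\bar x$, a compact interval $J\subset\,]0,1[$ around $\bar\lambda$, and $a>0$ such that*

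$$\max_j\{F_j(x')-F_j(x)\}\ge\nabla F_\lambda(x)^T(x'-x)+a\|x'-x\|^2,\qquad\forall x,x'\in U,\ \forall\lambda\in J. \tag{14}$$

*Moreover, for each $x\in U$, we have $d_{SD}(x)=-\nabla F_\lambda(x)$ for some $\lambda\in J$.*

**Proof.** By Lemma 2.1 and continuity, we can choose $M$, $a$, $U$ and $J$ so that $A_\lambda+Mb(x)b(x)^T\succeq2aI$ on $U\times J$. Put $h:=x'-x$, and let $x''$ be the midpoint of $x$ and $x'$. The increments of $F_1$ and $F_2$ differ by $b(x'')^Th$. Hence the left-hand side of (14) is at least

$$\nabla F_\lambda(x)^Th+\tfrac12h^TA_\lambda h+\min\{\lambda,1-\lambda\}\,|b(x'')^Th|.$$

If $U$ is small, the last term is at least $\frac M2(b(x'')^Th)^2$, and (14) follows.

Finally, since $\bar b\neq0$, the minimizer of $\|\nabla F_\lambda(x)\|$ over $\lambda\in[0,1]$ is continuous near $\bar x$, and it equals $\bar\lambda$ at $\bar x$. $\square$

In particular, every critical point in $U$ is locally Pareto optimal.

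We can now prove the positive half of the main result. When both reduced Hessians are positive definite, the proof is an adaptation of [1] and [15, Section 4]. The new case is that of a negative definite one.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds and that each reduced Hessian is positive definite or negative definite. Then $\bar x$ has a neighborhood $V$ with the following property. For all $x^0\in V$ and all $B_1^0,B_2^0\succ0$, Algorithm 1 is well defined, and it either stops at or converges R-linearly to a locally Pareto optimal point.*

**Proof.** One reduced Hessian is positive definite, say that of $F_1$. Take $U$, $J$ and $a$ from Lemma 5.1; we decrease $U$ and $a$ when necessary.

*The iterates stay near $\bar x$.* The gradients $\nabla F_1(x)$ and $\nabla F_2(x)$ differ from $(1-\bar\lambda)\bar b$ and $-\bar\lambda\bar b$ by at most $C\|x-\bar x\|$. Therefore, $\mathcal D(x,d)<0$ implies $|\bar b^Td|\le C\|x-\bar x\|\|d\|$. For $x\in U$ and such a direction $d$, it follows that

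$$|\nabla F_j(x)^Td|\le C\|x-\bar x\|\|d\|,\qquad |d^TA_jd|\ge a\|d\|^2,\qquad j=1,2, \tag{15}$$

and that $d^TA_jd$ has the sign of the $j$-th reduced Hessian.

If $x^k\in U$, then $F_1$ is strongly convex along $d^k$, so Step 2 can be carried out. Since $F_1$ decreases, (15) gives $\|s_k\|\le C\|x^k-\bar x\|$. On the other hand, (14) at $(\bar x,\bar\lambda)$ and (6) show that every iterate in $U$ satisfies

$$a\|x^k-\bar x\|^2\le\max_j\{F_j(x^0)-F_j(\bar x)\}.$$

By induction, if $V$ is small, all iterates lie in a closed ball contained in $U$. From now on, we assume that the run is infinite.

*Bounds on the matrices.* Put $\varkappa_j^k:=\|B_j^ks_k\|^2/s_k^TB_j^ks_k$. We claim that

$$\sum_{i<k}\varkappa_j^i\le Ck,\qquad j=1,2. \tag{16}$$

If the $j$-th reduced Hessian is positive definite, the classical update is always used. By (15), $\operatorname{tr}B_j^{k+1}\le\operatorname{tr}B_j^k-\varkappa_j^k+C$, and (16) follows.

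Suppose that the reduced Hessian of $F_2$ is negative definite. Then the second case of (8) always occurs for $j=2$, and we show that $B_2^k$ is bounded. Define

$$\nu(x):=A_2^{-1}\nabla F_2(x),\qquad G(x):=-A_2^{-1}+M\nu(x)\nu(x)^T,\qquad \Psi_k:=\operatorname{tr}\big(G(x^k)B_2^k\big).$$

We have $A_2G(x)A_2=-A_2+M\nabla F_2(x)\nabla F_2(x)^T$. By Lemma 2.1, we may therefore assume that $G(x)$ is uniformly positive definite on $U$.

Drop the indices, and put $\ell:=-\nabla F_2(x^k)^Ts>0$ and $p:=\nu^TBs$. Then

$$\nu(x^{k+1})=\nu+s,\qquad \nu^Ty=-\ell,\qquad Gy=-s-M\ell\nu,\qquad B_+s=\frac\tau\Delta\,(qy+eBs),$$

where the last identity comes from (9). Since

$$\Psi_{k+1}-\Psi_k=\operatorname{tr}\big(G(B_+-B)\big)+M\big(2\nu^TB_+s+s^TB_+s\big),$$

identity (13) and $e=\tau+|\sigma|$ yield

$$\Delta(\Psi_{k+1}-\Psi_k)=-\tau(Bs)^TG(Bs)-q(2\tau+|\sigma|)+Mq(\tau-\ell)^2+2Me(\tau-\ell)p.$$

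By (10), $|\tau-\ell|\le\tau/(1-c_2)$. Hence the third term is at most $Cq\tau^2$. The fourth is at most

$$Ce\tau\|Bs\|\le\tau(Bs)^TG(Bs)+C\tau e^2.$$

Since $\Delta=e^2+\tau q$, we obtain $\Psi_{k+1}-\Psi_k\le C\tau$. Moreover,

$$\tau=\mathcal D(x^{k+1},s)+\ell\le C\|s\|^2+\ell\le C\big(\tfrac12|\sigma|+\ell\big)=C\big(F_2(x^k)-F_2(x^{k+1})\big).$$

Thus $\{\Psi_k\}$ is bounded. So is $\{B_2^k\}$, and (16) holds.

*Convergence.* By (16), at least half of the indices $i<k$ satisfy $\max_j\varkappa_j^i\le C$. At each of them, (5) and (12) show that both objectives decrease by at least $\|d_{SD}(x^i)\|^2/C$. Hence there is a critical accumulation point $x^*\in U$. We have $\nabla F_{\lambda^*}(x^*)=0$ for some $\lambda^*\in J$, and $F(x^k)\ge F(x^*)$ for all $k$.

Put $\phi_k:=F_{\lambda^*}(x^k)-F_{\lambda^*}(x^*)$. Applying (14) at $(x^*,\lambda^*)$ gives $\|x^k-x^*\|^2\le C\phi_k$. Applying it at $x^k$, with $x'=x^*$ and the weight that defines $d_{SD}(x^k)$, gives $a\|x^k-x^*\|\le\|d_{SD}(x^k)\|$. Therefore,

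$$\phi_k\le C\|x^k-x^*\|^2\le C\|d_{SD}(x^k)\|^2.$$

The nonincreasing sequence $\{\phi_k\}$ thus contracts by a fixed factor in at least half of the first $k$ iterations, for every $k$. This proves R-linear convergence. $\square$

## 6 Superlinear Convergence to Noncritical Points

Throughout this section, $A_2$ is nonsingular and $\langle x,x'\rangle:=x^TA_2x'$. This bilinear form will be indefinite. The limits of our runs are points of the following kind.

**Definition 6.1.** A *trap* is a quadruple $(x^*,\lambda^*,\zeta,\gamma)\in\mathbb R^n\times\,]0,1[\,\times\mathbb R^n\times\mathbb R$ such that, with $b:=b(x^*)$ and $\kappa:=b^TA_2^{-1}b$,

$$\nabla F_{\lambda^*}(x^*)=\gamma A_2\zeta,\qquad b^T\zeta=0,\qquad\langle\zeta,\zeta\rangle=0,\qquad\zeta^TA_1\zeta=1,\qquad\gamma\kappa<0. \tag{17}$$

The point $x^*$ of a trap is not Pareto critical. Indeed, $A_2\zeta$ and $b$ are linearly independent, because $\zeta\ne0$ and $\langle\zeta,\zeta\rangle=0\ne\kappa$. Hence $\nabla F_\lambda(x^*)=\gamma A_2\zeta+(\lambda-\lambda^*)b$ never vanishes.

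The idea of the construction is as follows. The steps are almost parallel to $\zeta$, and $F_2$ has a tiny positive curvature along them. Condition (7) does not detect this, because it is satisfied through $F_1$. The classical update then gives $B_2^k$ a huge eigenvalue, with eigenvector close to $A_2\zeta$. By (17), this is the direction of the weighted gradient, so progress in that direction is blocked.

We first show that traps accumulate at $\bar x$.

**Lemma 6.1.** *Suppose that Assumption 5.1 holds and that the reduced Hessian of $F_2$ is indefinite. Then $\bar\kappa:=\bar b^TA_2^{-1}\bar b\ne0$, and there is $\bar\zeta\in K$ with $\langle\bar\zeta,\bar\zeta\rangle=0$ and $\bar\zeta^TA_1\bar\zeta=1$. Given any such $\bar\zeta$, there is a trap $(x^*,\lambda^*,\zeta,\gamma)$ for each small $\gamma$ with $\gamma\bar\kappa<0$, and these traps satisfy $(x^*,\lambda^*,\zeta)\to(\bar x,\bar\lambda,\bar\zeta)$ as $\gamma\to0$.*

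**Proof.** If $\bar\kappa=0$, then $A_2^{-1}\bar b$ is a nonzero vector of $K$ in the kernel of the reduced Hessian of $F_2$, which is excluded. By indefiniteness, there is $0\ne\bar\zeta\in K$ with $\langle\bar\zeta,\bar\zeta\rangle=0$. It can be normalized because $\bar\lambda\,\bar\zeta^TA_1\bar\zeta=\bar\zeta^TA_{\bar\lambda}\bar\zeta>0$.

The four equations in (17) hold at $(\bar x,\bar\lambda,\bar\zeta,0)$. At this point, their Jacobian with respect to $((x,\lambda),\zeta)$ is block triangular, with diagonal blocks

$$[\,A_{\bar\lambda}\ \ \bar b\,]\qquad\text{and}\qquad[\,\bar b\ \ 2A_2\bar\zeta\ \ 2A_1\bar\zeta\,]^T.$$

The first block has rank $n$ by Assumption 5.1(i). The second has rank three, since $\bar b$ and $A_2\bar\zeta$ are independent and orthogonal to $\bar\zeta$, whereas $A_1\bar\zeta$ is not orthogonal to $\bar\zeta$. The implicit function theorem gives the result. $\square$

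Fix a trap, and translate so that $x^*=0$. Put $\nu:=A_2^{-1}b$, so that $\langle\nu,\nu\rangle=\kappa$ and $\langle\nu,\zeta\rangle=0$. Subtracting from $A_2\zeta/\|A_2\zeta\|^2$ first a multiple of $\nu$ and then a multiple of $\zeta$, we obtain a vector $\xi$ with

$$\langle\xi,\zeta\rangle=1,\qquad\langle\xi,\nu\rangle=\langle\xi,\xi\rangle=0.$$

Let $W$ be the complement of $\operatorname{span}\{\zeta,\xi,\nu\}$ that is orthogonal for $\langle\cdot,\cdot\rangle$, and let $P$ be the corresponding projector onto $W$. When $n=3$, we have $W=\{0\}$. Put

$$S:=\operatorname{span}\{\nu\}\oplus W,\qquad T:=S\oplus\operatorname{span}\{\xi\}.$$

The construction depends on a small number $\delta>0$. We fix a compact set that contains the data $(b,\lambda^*,\zeta,\gamma)$ of the trap. On this set, we require $\kappa\neq0$, $\zeta\ne0$ and $0<\lambda^*<1$, but $\gamma$ may vanish. The constants in the symbols $O(\cdot)$, and the required smallness of $\delta$, are uniform on this set. The constants do not depend on $k$, on $\delta$, or on the parameters introduced below.

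Let $z_0,z_1>0$ satisfy

$$z_0=O(\delta),\qquad z_1=O(\delta)\min\{z_0,|\gamma|\},\qquad|\gamma|z_0^2=O(\delta)z_1. \tag{18}$$

Let $\Omega$ be the set of sequences $(\pi_k,\varphi_k,\chi_k,w_k,\lambda_{k+1})_{k\ge0}$ with

$$\pi_k\in[\tfrac14,2],\qquad\varphi_k,\chi_k\in[\tfrac12,2],\qquad w_k\in W,\ \|w_k\|\le\sqrt\delta,\qquad|\lambda_{k+1}-\lambda^*|\le\sqrt\delta.$$

It is convex, and it is compact in the product topology. Here $\lambda_k$ is a candidate for the weight of $F_1$ in (3) at iteration $k$.

To each element of $\Omega$ we associate a trial sequence. For $k\ge0$, define

$$r_k:=\pi_kz_k,\qquad z_{k+2}:=\frac{\varphi_k|\gamma|r_k^2}{2\lambda^*|\kappa|},\qquad t_k:=z_k-z_{k+1},\qquad\varepsilon_k:=\frac{\chi_k(1-\lambda^*)t_{k+1}r_k^2}{2|\gamma\kappa|},$$

$$u_k:=r_k\Big(w_k-\frac\nu\kappa\Big),\qquad\omega_k:=\frac{\varepsilon_k-\langle u_k,u_k\rangle}2,\qquad v_k:=\zeta+u_k+\omega_k\xi,$$

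$$x^k:=\sum_{i\ge k}t_iv_i,\qquad s_k:=x^{k+1}-x^k=-t_kv_k.$$

By construction, $\langle v_k,v_k\rangle=\varepsilon_k$ and $b^Tv_k=-r_k$.

**Lemma 6.2.** *For all $k\ge0$, we have $z_{k+1}=O(\delta)z_k$, $t_k>0$, $\varepsilon_k>0$, and*

$$v_k=\zeta+O(z_k),\qquad x^k=z_k\zeta+O(z_k^2),\qquad\langle\zeta,x^k\rangle=O(z_k^3),$$

$$\omega_k=-(1+O(\delta))\frac{r_k^2}{2\kappa},\qquad\langle v_k,v_{k+1}\rangle=-(1+O(\delta))\frac{r_k^2}{2\kappa}.$$

*Moreover, $x^k\to x^*$ Q-superlinearly, and $\|x^{k+2}-x^*\|=O(\|x^k-x^*\|^2)$.*

**Proof.** Put $\vartheta_k:=z_{k+1}/z_k$. By (18), $\vartheta_0$ and $\vartheta_1$ are $O(\delta)$. The recursion gives $\vartheta_{k+2}\le256\,\vartheta_k^2$. Hence $\vartheta_k=O(\delta)$ and $\vartheta_k\to0$. In particular, $t_k=(1+O(\delta))z_k$.

Since $t_{k+1}\le z_1=O(\delta)|\gamma|$, we have $\varepsilon_k=O(\delta)r_k^2$. Also, $\langle u_k,u_k\rangle=r_k^2(1/\kappa+O(\delta))$. This gives the estimates for $\omega_k$ and $v_k$. Next,

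$$\langle v_k,v_{k+1}\rangle=\omega_k+\omega_{k+1}+\langle u_k,u_{k+1}\rangle=\omega_k+O(\delta)r_k^2.$$

The estimates for $x^k$ follow by summation, using $\sum_{i\ge k}t_i=z_k$ and $\langle\zeta,v_i\rangle=\omega_i$. The last assertion holds because $\|x^k\|$ is comparable to $z_k$. $\square$

We now attach matrices to the trial sequence. Let $\Pi:=I-v_0v_0^T/\|v_0\|^2$ and

$$B_j^1:=\Pi+\frac{A_jv_0v_0^TA_j}{v_0^TA_jv_0},\qquad j=1,2. \tag{19}$$

For $k\ge1$, let $B_j^{k+1}$ be the classical BFGS update of $B_j^k$ with the pair $(s_k,A_js_k)$. All these matrices are positive definite, because $v_k^TA_1v_k=1+O(\delta)$ and $v_k^TA_2v_k=\varepsilon_k>0$.

We separate the large part of $B_2^k$ by writing

$$B_2^k=R^k+\frac{A_2v_{k-1}v_{k-1}^TA_2}{\varepsilon_{k-1}},\qquad k\ge1.$$

Then $R^k\succeq0$, and both $R^k$ and $B_1^k-A_1$ annihilate $v_{k-1}$. We have no uniform bound on $R^k$, but the next lemma shows that its effect on the step is negligible. For $x=u+\omega\xi\in T$ with $u\in S$, put

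$$\|x\|_k:=\|u\|+\frac{|\omega|}{z_{k-1}}.$$

**Lemma 6.3.** *Let $k\ge1$, $x\in T$, and $E\in\{B_1^k-A_1,\ R^k\}$. Then*

$$t_k\,x^TEv_k=O(\delta)|\gamma|z_{k-1}\|x\|_k,\qquad t_k\,\zeta^TEv_k=O(\delta)|\gamma|z_{k-1}^2,\qquad v_k^TEv_k=O(\delta).$$

**Proof.** The vectors $v_k-v_{k-1}$ and $\zeta-v_{k-1}$ lie in $T$, and their norms $\|\cdot\|_k$ are $O(z_{k-1})$. We claim that there is a constant $\Lambda$ such that

$$|x^TEx'|\le\Lambda^k\|x\|_k\|x'\|_k,\qquad\forall x,x'\in T. \tag{20}$$

For $E=B_1^k-A_1$, this holds because Lemma 3.1(i) gives $\|B_1^k\|=O(k)$.

For $E=R^k\succeq0$, it suffices to take $x'=x$. We argue by induction, starting from $R^1=\Pi$. By the BFGS formula,

$$x^TR^{k+1}x=\min_{\mu\in\mathbb R}\,(x-\mu v_k)^TB_2^k(x-\mu v_k).$$

Choose $\mu=\langle v_{k-1},x\rangle/\langle v_{k-1},v_k\rangle$, which cancels the large part of $B_2^k$. For $x=u+\omega\xi$, we have

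$$\langle v_{k-1},x\rangle=\omega+\langle u_{k-1},u\rangle=O(z_{k-1})\|x\|_k.$$

Thus $\mu=O(\|x\|_k/z_{k-1})$ by Lemma 6.2. The vector $\tilde x:=x-\mu(v_k-v_{k-1})\in T$ therefore satisfies $\|\tilde x\|_k\le C\|x\|_k\le C\|x\|_{k+1}$. Since $R^kv_{k-1}=0$, we get $x^TR^{k+1}x\le\tilde x^TR^k\tilde x$. This proves (20) for large $\Lambda$.

By (18) and $z_{i+1}=O(\delta)z_i$, we have $\Lambda^kz_k=O(\delta)|\gamma|$ and $\Lambda^kz_{k-1}=O(\delta)$. The three estimates now follow from (20), because $Ev_k=E(v_k-v_{k-1})$ and $E\zeta=E(\zeta-v_{k-1})$. $\square$

Next, we express the optimality conditions of (2) in terms of the parameters. For $k\ge1$, define

$$f_k:=\lambda_kA_1x^{k+1}+(1-\lambda_k)A_2x^k-t_k\big[\lambda_k(B_1^k-A_1)+(1-\lambda_k)R^k\big]v_k,$$

$$\gamma_k:=\gamma+\xi^Tf_k,\qquad\Gamma_k:=\frac{(1-\lambda_k)\,t_k\langle v_{k-1},v_k\rangle}{\varepsilon_{k-1}}.$$

By (17), equation (3) at $x^k$, with $d=s_k$ and weights $(\lambda_k,1-\lambda_k)$, reads

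$$\gamma A_2\zeta+(\lambda_k-\lambda^*)A_2\nu+f_k=\Gamma_kA_2v_{k-1}.$$

Taking inner products with $\xi$, $\zeta$, $\nu$ and the vectors of $W$, we see that it is equivalent to

$$\Gamma_k=\gamma_k,\quad\ \zeta^Tf_k=\gamma_k\omega_{k-1},\quad\ (\lambda_k-\lambda^*)\kappa+\nu^Tf_k=-\gamma_kr_{k-1},\quad\ PA_2^{-1}f_k=\gamma_kr_{k-1}w_{k-1}. \tag{21}$$

Furthermore, the two models in (2) take the same value at $s_k$ if and only if $\pi_k=\hat\pi_k$, where

$$\hat\pi_k:=\frac1{z_k}\Big[v_k^T(A_1-A_2)x^k-\frac{t_k}2\,v_k^T(B_1^k-B_2^k)v_k\Big]. \tag{22}$$

This also applies to $k=0$, once $B_1^0$ and $B_2^0$ have been chosen. To turn (21) into a fixed point problem, define, for $k\ge1$,

$$\hat\chi_{k-1}:=\chi_{k-1}\frac{\Gamma_k}{\gamma_k},\qquad\hat\varphi_{k-1}:=\varphi_{k-1}\frac{\gamma_k\omega_{k-1}}{\zeta^Tf_k},$$

$$\hat\lambda_k:=\lambda^*-\frac{\nu^Tf_k+\gamma_kr_{k-1}}\kappa,\qquad\hat w_{k-1}:=\frac{PA_2^{-1}f_k}{\gamma_kr_{k-1}}. \tag{23}$$

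**Lemma 6.4.** *For $k\ge1$, the quantities (22) and (23) are well defined and continuous on $\Omega$. Moreover,*

$$\hat\chi_{k-1},\ \hat\varphi_{k-1}=1+O(\sqrt\delta),\qquad\hat\lambda_k=\lambda^*+O(\delta),\qquad\hat w_{k-1}=O(\delta),\qquad\hat\pi_k=\tfrac12+O(\delta).$$

**Proof.** We use Lemmas 6.2 and 6.3, together with two facts: $z_k=O(\delta)|\gamma|$, and $z_{k+1}$ is comparable to $|\gamma|z_{k-1}^2$.

Since $\|\xi\|_k=1/z_{k-1}$, we have $\xi^Tf_k=O(\delta)|\gamma|$. Thus $\gamma_k=(1+O(\delta))\gamma$. The definition of $\varepsilon_{k-1}$ and the identity $|\gamma\kappa|=-\gamma\kappa$ give $\Gamma_k=(1+O(\sqrt\delta))\gamma/\chi_{k-1}$. This proves the estimate for $\hat\chi_{k-1}$.

For a unit vector $u\in S$, we have $\langle u,x^k\rangle=O(z_k^2)$, so that

$$u^Tf_k=O(z_{k+1})+O(z_k^2)+O(\delta)|\gamma|z_{k-1}=O(\delta)|\gamma|z_{k-1}.$$

Since $\langle x,PA_2^{-1}f_k\rangle=(Px)^Tf_k$ for all $x$, the same bound holds for $PA_2^{-1}f_k$. The estimates for $\hat\lambda_k$ and $\hat w_{k-1}$ follow.

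Next,

$$\zeta^Tf_k=\lambda_k(1+O(\delta))z_{k+1}+O(z_k^3)+O(\delta)|\gamma|z_{k-1}^2=(1+O(\sqrt\delta))\,\varphi_{k-1}\frac{|\gamma|r_{k-1}^2}{2|\kappa|}.$$

On the other hand, $\gamma\kappa<0$ implies $\gamma_k\omega_{k-1}=(1+O(\delta))|\gamma|r_{k-1}^2/(2|\kappa|)$. This proves the estimate for $\hat\varphi_{k-1}$.

Finally, $v_k^T(A_1-A_2)x^k=(1+O(\delta))z_k$ and $v_k^TB_1^kv_k=1+O(\delta)$, while

$$v_k^TB_2^kv_k=v_k^TR^kv_k+\frac{\Gamma_k\langle v_{k-1},v_k\rangle}{(1-\lambda_k)t_k}=O(\delta)+O(z_{k+1}/z_k)=O(\delta).$$

Hence $\hat\pi_k=\frac12+O(\delta)$.

The quantities $z_k$, $v_k$ and $B_j^k$ are continuous functions of finitely many coordinates. The series defining $x^k$ converges uniformly on $\Omega$, and no denominator vanishes. This proves continuity. $\square$

It remains to check the line search. Fix $\beta\in\,]0,1]$ such that, on our compact set of data,

$$(1+\beta)\big(1-(1-c_1)\lambda^*\big)<1. \tag{24}$$

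Every sufficiently small $\beta$ has this property.

**Lemma 6.5.** *Suppose that $\pi_0=(1+\beta)/2+O(\delta)$ and $\pi_k=\frac12+O(\delta)$ for $k\ge1$. Then every $s_k$ satisfies (6) and (7) strictly. If, in addition, $1-\lambda^*<c_2\lambda^*$ on the compact set of data, then the strong Wolfe condition $|\mathcal D(x^{k+1},s_k)|\le c_2|\mathcal D(x^k,s_k)|$ also holds.*

**Proof.** By (17) and Lemma 6.2,

$$\nabla F_{\lambda^*}(x^k)^Tv_k=\gamma\omega_k+v_k^TA_{\lambda^*}x^k=(\lambda^*+O(\delta))z_k,\qquad b(x^k)^Tv_k=(1-\pi_k+O(\delta))z_k. \tag{25}$$

Write $X\approx Y$ if $X=(Y+O(\delta))z_k^2$. Then

$$\nabla F_1(x^k)^Ts_k\approx-1+(1-\lambda^*)\pi_k,\qquad\nabla F_2(x^k)^Ts_k\approx-\lambda^*\pi_k,\qquad\sigma_1^k\approx1,\qquad\sigma_2^k\approx0.$$

Since $\pi_k\le1+O(\delta)$, it follows that

$$\mathcal D(x^k,s_k)\approx-\lambda^*\pi_k,\qquad\mathcal D(x^{k+1},s_k)\approx(1-\lambda^*)\pi_k.$$

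This proves (7) and the last assertion.

The increment of $F_j$ equals $\nabla F_j(x^k)^Ts_k+\sigma_j^k/2$. Thus (6) holds for $j=2$ because $c_1<1$. For $j=1$, it is enough that $2\pi_k(1-(1-c_1)\lambda^*)$ stay below a constant less than one, and this follows from (24). $\square$

We are now in a position to prove the main result.

**Theorem 6.6.** *Let $F_1$ and $F_2$ be quadratic, and let $c_1$ and $c_2$ be as in Algorithm 1.*

*(i) Suppose that $A_2$ is nonsingular and that $(x^*,\lambda^*,\zeta,\gamma)$ is a trap. Then there are $x^0$ and $B_1^0,B_2^0\succ0$ for which Algorithm 1 takes $\alpha_k=1$ for all $k$, always uses the classical update, and converges Q-superlinearly to the noncritical point $x^*$.*

*(ii) Suppose that Assumption 5.1 holds and that one reduced Hessian is indefinite. Then there is $M\ge1$ such that every neighborhood of $\bar x$ contains all the iterates of such a run, together with its noncritical limit, where $M^{-1}I\preceq B_j^0\preceq MI$ for $j=1,2$.*

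**Proof.** (i) Take $z_0:=\delta^2|\gamma|$ and $z_1:=\delta^3|\gamma|$, which satisfy (18). Put $\beta_2:=\beta$, and define $\beta_1\ge1$ by $\lambda^*\beta_1+(1-\lambda^*)\beta_2=1$. For each element of $\Omega$, let

$$h:=\frac{\nabla F_{\lambda^*}(x^0)}{t_0},\qquad B_j^0:=\Pi+\beta_j\frac{hh^T}{h^Tv_0}.$$

By (25), whose proof does not use the hypothesis on $\pi_k$, we have $h^Tv_0=\lambda^*+O(\delta)$. Hence $B_j^0\succ0$.

Since $B_j^0v_0=\beta_jh$, the BFGS update of $B_j^0$ is (19). For the same reason, (3) holds at $x^0$ with $d=s_0$ and weights $(\lambda^*,1-\lambda^*)$. Moreover, (22) gives

$$\hat\pi_0=1-\tfrac12(\beta_1-\beta_2)\lambda^*+O(\delta)=\tfrac12(1+\beta)+O(\delta).$$

Together with Lemma 6.4, this shows that, for small $\delta$, (22) and (23) define a continuous map from $\Omega$ into itself. By Lemma 2.2, it has a fixed point.

At the fixed point, (21) holds for all $k\ge1$, and the two models agree at $s_k$ for all $k\ge0$. Therefore $s_k\ne0$ is the solution of (2) at $x^k$, for every $k$. By Lemma 6.5, the unit step is accepted. Since $\sigma_1^k>0$ and $\sigma_2^k>0$, Step 3 produces exactly the matrices $B_j^{k+1}$ defined above. The trial sequence is thus a run of Algorithm 1, and Lemma 6.2 gives its limit and its rate.

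(ii) After relabeling, the indefinite reduced Hessian is that of $F_2$. For small $|\gamma|$, the data of the traps in Lemma 6.1 lie in one admissible compact set. Hence a single $\beta$ and a single $\delta$ serve for all of them.

We have $h=O(\delta^{-2})$ and $h^Tv_0\ge\lambda^*/2$, uniformly in $\gamma$. Since $x^TB_j^0x=\|\Pi x\|^2+\beta_j(h^Tx)^2/h^Tv_0$, the matrices $B_j^0$ and their inverses are bounded independently of $\gamma$. Finally, the run stays within distance $O(|\gamma|)$ of $x^*$, and $x^*\to\bar x$ as $\gamma\to0$. $\square$

Let us call Algorithm 1 *locally convergent at $\bar x$* if, for every $M\ge1$, all runs that start close enough to $\bar x$ with $M^{-1}I\preceq B_j^0\preceq MI$ stop at or converge to a Pareto critical point. We obtain two characterizations.

**Corollary 6.7.** *Let $F_1$ and $F_2$ be quadratic.*

*(i) Under Assumption 5.1, Algorithm 1 is locally convergent at $\bar x$ if and only if each reduced Hessian is definite.*

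*(ii) Let $n\ge3$, $A_1\succ0$, and let $A_2$ be nonsingular. Then $\inf_k\|d_{SD}(x^k)\|=0$ for all runs, and for all choices of the linear terms of $F$, if and only if $A_2$ is definite.*

**Proof.** Item (i) combines Theorems 5.2 and 6.6(ii).

In (ii), the level sets are compact, so sufficiency follows from Theorem 4.1. Suppose that $A_2$ is indefinite. Since $n\ge3$, two of its eigenvalues have the same sign. Let $\nu$ be an eigenvector for one of them, and put $b:=A_2\nu$. Then $\kappa\ne0$, and $A_2$ is indefinite on $b^\perp$.

Choose $\zeta\in b^\perp$ with $\langle\zeta,\zeta\rangle=0$ and $\zeta^TA_1\zeta=1$, and choose $\gamma$ with $\gamma\kappa<0$. Take the linear terms so that the gradients at the origin are $\gamma A_2\zeta\pm b/2$. Then $(0,1/2,\zeta,\gamma)$ is a trap. Neither the iterates of the run in Theorem 6.6(i) nor their limit are critical, so the infimum is positive. $\square$

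## 7 An Example and a Safeguard

The initial matrices in Theorem 6.6 are adapted to the trap. We now show that the same failure occurs with the standard initialization.

**Theorem 7.1.** *Let $1<a<2(1-c_1)$, and define $F\colon\mathbb R^3\to\mathbb R^2$ by*

$$F_1(x):=\frac a2\|x\|^2,\qquad F_2(x):=x_1x_3+\frac12(x_2-1)^2.$$

*There are starting points, arbitrarily close to the Pareto optimal set, from which Algorithm 1 with $B_1^0=B_2^0=I$ takes only unit steps and converges Q-superlinearly to a point that is not Pareto critical. If also $a<1+c_2$, all steps satisfy the strong Wolfe conditions.*

**Proof.** Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the canonical basis. For small $\delta$, put

$$\bar\lambda:=\frac{1-\delta}a,\qquad\bar x:=\frac{1-\bar\lambda}{\bar\lambda a+1-\bar\lambda}\,\mathbf e_2.$$

Then $\nabla F_{\bar\lambda}(\bar x)=0$ and $A_{\bar\lambda}\succ0$, so $\bar x$ is Pareto optimal. The vector $\bar b$ is a positive multiple of $\mathbf e_2$. Hence Assumption 5.1 holds, the reduced Hessian of $F_2$ is indefinite, and $\bar\kappa>0$.

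Take the traps of Lemma 6.1 with $\bar\zeta=\mathbf e_1/\sqrt a$ and $\gamma<0$, where $|\gamma|\le\delta$ is small in terms of $\delta$. Their data lie in an admissible compact set that does not depend on $\delta$ and on which $\lambda^*$ is close to $1/a$. Thus (24) holds with $\beta=1$. If $a<1+c_2$, the additional hypothesis of Lemma 6.5 holds as well.

Enlarge $\Omega$ by two parameters $\psi_0,\psi_1\in[\frac12,2]$, and put

$$z_0:=\frac{\psi_0|\gamma|}{1-\bar\lambda},\qquad z_1:=\psi_1\delta z_0.$$

Then (18) holds. With $B_j^0=I$, the first update is (19), and (22) gives $\hat\pi_0=1+O(\delta)$.

Let $g:=\nabla F_{\lambda^*}(x^0)$, and let $N:=b(x^0)\times v_0$ be the cross product. Define

$$\hat\psi_0:=\psi_0-\frac{N^Tg}{|\gamma|\,N^TA_2\bar\zeta},\qquad\hat\psi_1:=\frac1\delta\Big(1-\frac{v_0^Tg}{z_0\|v_0\|^2}\Big).$$

Fix $\delta$ and let $\gamma\to0$. Uniformly in the parameters, $v_0\to\bar\zeta$, the vector $N$ tends to a nonzero multiple of $\mathbf e_3$, and

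$$\frac g{|\gamma|}\to(\psi_0-1)A_2\bar\zeta+\frac{\psi_0(1-\delta)}{1-\bar\lambda}\,\bar\zeta.$$

Since $A_2\bar\zeta=\mathbf e_3/\sqrt a$, both $\hat\psi_0$ and $\hat\psi_1$ tend to $1$. For small $|\gamma|$, the enlarged map is therefore a continuous map from the enlarged set into itself, and it has a fixed point.

At this fixed point,

$$b(x^0)^Tv_0=0,\qquad N^Tg=0,\qquad v_0^Tg=t_0\|v_0\|^2.$$

Hence $t_0v_0-g$ is orthogonal to $v_0$ and to $N$. It thus equals $(\lambda_0-\lambda^*)b(x^0)$ for some $\lambda_0=\lambda^*+O(|\gamma|)\in\,]0,1[$. This means that $\nabla F_{\lambda_0}(x^0)+s_0=0$, which is (3) at $x^0$.

The rest of the proof of Theorem 6.6(i) applies unchanged, and $x^0\to\bar x$ as $\gamma\to0$. $\square$

The experiments in [15] use $B_j^0=I$, $c_1=10^{-4}$ and $c_2=0.1$. For these values, one may take $a=1.05$. Those experiments stop when $|\theta(x^k)|$ falls below a tolerance. The next result shows that this test can be wrong on an open set of starting points, however small the tolerance.

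**Corollary 7.2.** *For the problem in Theorem 7.1, there is $\epsilon_0>0$ with the following property. For every $\mathrm{tol}>0$, there is a nonempty open set of starting points from which Algorithm 1, with $B_j^0=I$ and the stopping test $|\theta(x^k)|\le\mathrm{tol}$, stops at a point where $\|d_{SD}\|\ge\epsilon_0$.*

**Proof.** Fix a run from Theorem 7.1. Along it, $\|d_{SD}(x^k)\|\ge2\epsilon_0$ for some $\epsilon_0>0$, and $\theta(x^k)\to0$ by (12). Choose $k$ with $|\theta(x^k)|<\mathrm{tol}$.

The inequalities (6), (7) and $\sigma_j^i>0$ are strict at each iteration $i\le k$, and the solution of (2) is continuous in the data. Hence these iterations depend continuously on $x^0$. Every nearby run therefore stops no later than iteration $k$, at a point where $\|d_{SD}\|\ge\epsilon_0$. $\square$

In the failing runs, $\sigma_2^k>0$ but $\sigma_2^k/\sigma_1^k\to0$. The threshold zero in (8) is thus responsible for the failure. A relative threshold removes it from the example, without changing formula (9) or the method for $m=1$.

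**Proposition 7.3.** *Consider problem (1) with any $m$, and suppose that some convex combination of $A_1,\dots,A_m$ is positive definite. Fix $\eta\in\,]0,1]$, and replace (8) by*

$$\tau_j^k:=\max\Big\{\sigma_j^k,\ \eta\max_i\sigma_i^k\Big\}.$$

*Then every infinite run satisfies $\liminf_k\|d_{SD}(x^k)\|=0$.*

**Proof.** The set $\mathcal L(x^0)$ is compact, and $\tau_j^k\ge\|s_k\|^2/C$. Lemma 3.1 and Proposition 3.2 still apply, since they only use $\tau>0$ and $\tau\ge\sigma$. By Lemma 3.1(i), $\|B_j^k\|\le C(k+1)$. Hence (5) and (12) give

$$\sum_k\frac{\|d_{SD}(x^k)\|^2}{k+1}<\infty,$$

and the conclusion follows. $\square$

## 8 Conclusions

For two quadratic objectives satisfying Assumption 5.1, the local convergence of the BFGS method of [15] is decided by the signatures of the reduced Hessians. Definite ones of either sign give convergence. An indefinite one gives runs that accept every unit step and converge superlinearly to noncritical points. The second-order sufficient condition, which guarantees local convergence for one objective, therefore does not guarantee it for two.

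The failing starting points come from a fixed point theorem and are not given in closed form. We do not claim that convergence to a noncritical point occurs on a set of positive measure; the open sets in Corollary 7.2 depend on the tolerance. We also leave open the corresponding characterization for singular Hessians, for nonquadratic objectives, and for three or more objectives.

## References

[1] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26(3):727–739, 1989.

[2] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13(3):693–701, 2002.

[3] Y.-H. Dai. A perfect example for the BFGS method. *Math. Program.*, 138:501–530, 2013.

[4] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20(2):295–300, 1952.

[5] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

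[6] R. Fletcher. A new approach to variable metric algorithms. *Comput. J.*, 13(3):317–322, 1970.

[7] J. Fliege, L. M. Graña Drummond, and B. F. Svaiter. Newton's method for multiobjective optimization. *SIAM J. Optim.*, 20(2):602–626, 2009.

[8] J. Fliege and B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.*, 51(3):479–494, 2000.

[9] L. R. Lucambio Pérez and L. F. Prudente. Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.*, 28(3):2690–2720, 2018.

[10] L. R. Lucambio Pérez and L. F. Prudente. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

[11] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.*, 99(1):49–61, 2004.

[12] W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Math. Program.*, 147:253–276, 2014.

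[13] Ž. Povalej. Quasi-Newton's method for multiobjective optimization. *J. Comput. Appl. Math.*, 255:765–777, 2014.

[14] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming, SIAM-AMS Proceedings*, volume 9, pages 53–72, 1976.

[15] L. F. Prudente and D. R. Souza. A quasi-Newton method with Wolfe line searches for multiobjective optimization. *J. Optim. Theory Appl.*, 194:1107–1140, 2022.

[16] L. F. Prudente and D. R. Souza. Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. *Comput. Optim. Appl.*, 88:719–757, 2024.

[17] S. Qu, M. Goh, and F. T. S. Chan. Quasi-Newton methods for solving multiobjective optimization. *Oper. Res. Lett.*, 39(5):397–399, 2011.

[18] A. Tychonoff. Ein Fixpunktsatz. *Math. Ann.*, 111:767–776, 1935.
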